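\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\eproof}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{When Do People Overestimate the Norm?\\
Sharp Conditions for the Friendship Paradox in Equilibrium Behavior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{jackson} shows that people who judge a behavior by their friends overestimate it under strategic complements and underestimate it under strategic substitutes. His argument uses random networks in which actions are ordered by degree. I ask when the conclusions hold on arbitrary undirected networks, where that ordering fails. Suppose that agents share a nonnegative monotone response to the sum of their friends' actions, positive at zero and with slope at most $a$ in absolute value. Let $\lmax$ and $\lmin$ be the network's extreme eigenvalues. Under complements, the average perception is at least the true average if $a\lmax\le 1$. Under substitutes, it is at most the true average if $a\lmin\ge -1$. The response can have any curvature, and both thresholds are sharp. I also characterize the responses, nondecreasing in degree and in friends' average action, that never produce underestimation on any weighted network. Finally, suppose that agents choose a continuous degree at a common power cost, and that a link pays each end the product of their actions. Then underestimation is impossible, whatever the tastes and the pattern of sorting, if and only if the cost is at least quadratic.

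\medskip
\noindent\textsc{JEL Classification Codes:} C72, D85, H41, Z13

\noindent\textsc{Keywords:} Friendship Paradox, Misperceptions, Social Norms, Games on Networks, Public Goods, Network Formation
\end{abstract}

\section{Introduction}

Ask every student in a school how much her friends drink on average, and average the answers. Then ask every student how much she drinks, and average those answers. Even if everyone reports accurately, the two numbers generally differ. I call the first minus the second the \emph{perception bias}. It is the average error in a population that treats its friends as typical.

\citet{jackson} offers a theory of its sign. Friends are more popular than people at large \citep{feld}. With complementarities, popular people do more, and so the bias is positive. With substitutes, they free-ride more, and so it is negative. Experiments by \citet{charness} find that subjects do act on their friends' average as if it were the population's.

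The two halves of this argument differ in generality. The statement about popularity holds on every undirected network. The statement about behavior is derived for agents who know only their own degree and taste, and whose beliefs about their friends are either identical or increasing in these characteristics. Once people know who their friends are, or once popular people tend to befriend unpopular ones, actions need not be ordered by degree.

This paper asks whether equilibrium play still determines the sign of the bias. On a fixed network with a common monotone response to friends' total action, it does so under the eigenvalue conditions that are routinely imposed to obtain a unique equilibrium. Just beyond those conditions the sign can reverse. When people choose how much to socialize, the sign can be determined even with arbitrary tastes and homophily, provided that the cost of socializing is convex enough.

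\subsection{The Friendship Paradox for Attributes}

The friendship paradox has two forms. One samples the end of a random link. An attribute is overestimated in that sense exactly when it is positively correlated with degree \citep{eom}; \citet{higham} applies this to centralities. The other samples a random friend of a random person. This is the form that the survey above measures, and the one studied here.

For degree itself, the second form holds on every network \citep{kramer,jackson,cantwell}. For other attributes it can fail even when they are positively correlated with degree \citep{evtushenko}. The closest earlier results prove it for particular attributes. \citet{hazra} do so for walk counts, eigenvector centrality and Katz centrality. The last covers the linear game of complements with identical tastes and complete information. \citet{hht} add, among other things, increasing functions of degree and walk-based centralities with nonnegative coefficients, and they prove the reverse inequality for the reciprocal of degree. \citet{lee} survey the area.

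These results do not reach equilibria of nonlinear games. Nor do they reach the linear game of substitutes, in which walks enter with alternating signs and some agents contribute nothing. In a different direction, \citet{frick} study how neglect of assortative matching affects the dispersion of actions and perceptions.

\subsection{An Example in Which the Bias Reverses}\label{example}

Seven students each drink if at least two of their friends do. Ann, Bob and Cat form a triangle. Cat is also friends with Dan, who has three further friends that know only him. In the greatest equilibrium Ann, Bob and Cat drink, and nobody else does.

This is a game of complements with identical tastes. The drinkers are also the more popular group, with average degree $7/3$ against $7/4$. The fractions of drinking friends are $1$, $1$, $2/3$ and $1/4$ for the four named students, and $0$ for the others. These average to $5/12$, which is below the true rate of $3/7$. The students underestimate drinking.

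The reversal comes from the link between Cat and Dan, on which the less popular friend does more. Such links also occur in well-behaved games. Take a hub with twenty leaves, join it to an agent $i$, join $i$ to an agent $j$, and give $j$ two leaves. Let each action be $1$ plus one fifth of the sum of friends' actions. In the unique equilibrium, $i$ has degree $2$ and action $25/3$, while $j$ has degree $3$ and action $10/3$. A general result therefore has to show that links of this kind are outweighed by others elsewhere in the network.

\subsection{The Contribution of This Paper}

Propositions \ref{comp} and \ref{subs} sign the bias for monotone responses to friends' total action. The condition involves the largest eigenvalue for complements and the lowest for substitutes. These conditions are familiar from \citet{ballester} and \citet{bkd}, and from the nonlinear analyses of \citet{allouch} and \citet{parise}, where they deliver uniqueness. To my knowledge their implication for perceptions is new, apart from the linear complements case noted above. Proposition \ref{sharp} shows that neither constant can be improved.

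Proposition \ref{endog} treats endogenous degrees. It finds the exact boundary, in terms of the elasticities of the benefit and the cost of links, at which overestimation stops being guaranteed for all tastes and sorting patterns.

Proposition \ref{general} returns to fixed networks and drops the eigenvalue condition. For responses that are nondecreasing in degree and in friends' average action, it gives a necessary and sufficient condition for the bias never to be negative. It also identifies an averaged form of ``popular people do more'' that holds on all networks under that condition. Proofs are in the appendix.

\section{A Model and the Perception Bias}

\subsection{Agents and Networks}

A \emph{society} consists of positions $i\in\{1,\dots,n\}$, population shares $m_i>0$ that sum to one, and a nonnegative matrix $g$. The entry $g_{ij}$ is the amount of friendship that an agent in position $i$ has with agents in position $j$, and $g_{ii}>0$ is allowed. Friendships are mutual:
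\begin{equation}\label{mutual}
m_ig_{ij}=m_jg_{ji}.
\end{equation}
Positions are \emph{linked} if $g_{ij}>0$. Every degree $d_i=\sum_jg_{ij}$ is positive. For $z\in\mathbb R^n$, write $\E[z]=\sum_im_iz_i$. Products and ratios of vectors are taken entry by entry, and $gz$ is the matrix product.

By (\ref{mutual}), $g$ is self-adjoint for the inner product $\E[zz']$. Its eigenvalues are therefore real, and
\begin{equation}\label{rayleigh}
\lmin\E[z^2]\le \E[z\,(gz)]\le\lmax\E[z^2].
\end{equation}

An \emph{ordinary network} has one agent per position, $m_i=1/n$, and an adjacency matrix $g$. The definition also covers weighted networks and incomplete information. For the latter, suppose that agents have a common prior over networks and finitely many signals, and that each knows her degree. As in \citet{golub}, let a position be an agent together with a signal, with share proportional to the probability of that signal. Let $g_{ij}$ be the probability, given the signal in $i$, that the two agents are linked and the second has the signal in $j$. The common prior gives (\ref{mutual}).

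The model that \citet{jackson} solves in closed form is the case in which positions are degrees and $g_{ij}=d_i\,m_jd_j/\E[d]$. That matrix has rank one, with nonzero eigenvalue $\E[d^2]/\E[d]$.

\subsection{The Perception Bias}

Given actions $x_i\ge0$, let
\[
s_i=\sum_jg_{ij}x_j\qquad\text{and}\qquad y_i=\frac{s_i}{d_i}
\]
be the total and the average action of $i$'s friends. The perception bias is
\[
B=\E[y]-\E[x].
\]
Let $h=x-y$ be the amount by which agents outdo their friends, and define
\[
Q(z,z')=\frac12\sum_{i,j}m_ig_{ij}(z_i-z_j)(z'_i-z'_j).
\]
The next lemma is the summation over links that underlies the usual proof of the friendship paradox.

\begin{lemma}[Summing over Links]\label{sum}
For all $z,z'\in\mathbb R^n$, $Q(z,z')=\E[dzz']-\E[z\,(gz')]$. In particular,
\[
Q(z,x)=\E[zdh],\qquad \E[dh]=0,\qquad B=-Q(1/d,x).
\]
\end{lemma}

Thus a link raises the bias when its more popular end does more, and lowers it when that end does less.

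\section{Games with Monotone Responses}

Agents share a response function $f:\mathbb R_+\to\mathbb R_+$ with $f(0)>0$. An equilibrium is a profile with
\[
x_i=f(s_i)\quad\text{for all } i.
\]
Say that $f$ has \emph{slope at most} $a>0$ if $|f(s)-f(s')|\le a|s-s'|$ for all $s,s'$. No smoothness, concavity or convexity is assumed.

With complete information, $f$ is the best response for a payoff that depends on own action and on friends' total action. With incomplete information the same equation holds if payoffs are linear in that total, as in Jackson's linear-quadratic game or its variants with other convex costs. In that case agents may also have private tastes, drawn i.i.d.\ and independently of the network and signals. Then $f$ is the best response averaged over tastes, and $x_i$ is the average action in position $i$.

\subsection{Strategic Complements}

\begin{proposition}[Overestimation under Complements]\label{comp}
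Let $f$ be nondecreasing with slope at most $a$, and consider a society with $a\lmax\le1$. Then $B\ge0$ in every equilibrium. If $a\lmax<1$, then there is exactly one equilibrium, and $B>0$ unless every two linked positions take the same action.
\end{proposition}

Suppose that $a\lmax<1$ and that $f$ is strictly increasing. If actions equal a constant $\bar x$ on a component, then $f(d_i\bar x)=\bar x$ forces degrees to be constant there. Together with Lemma \ref{sum}, this shows that behavior is strictly overestimated if and only if some link joins unequal degrees. That is also the condition under which popularity is strictly overestimated.

In the rank-one model, $a\lmax<1$ is the assumption that Jackson maintains for existence. Proposition \ref{comp} shows that this assumption suffices for overestimation without linearity and without restrictions on degree correlations or on what agents know about the network.

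The condition does not make each agent's response to her friends' average a contraction. In a star, $\lmax$ is only the square root of the hub's degree, so the hub may react much more than one for one. The proof confines the effect of such overreaction to a single quadratic form, which the eigenvalue condition makes nonnegative.

\subsection{Public Goods and Strategic Substitutes}

\begin{proposition}[Underestimation under Substitutes]\label{subs}
Let $f$ be nonincreasing with slope at most $a$, and consider a society with $a\lmin\ge-1$. Then in every equilibrium
\begin{equation}\label{subsbound}
B\ \le\ -(1+a\lmin)\,\E\!\left[\frac{(x-y)^2}{x+as}\right]\ \le\ 0 .
\end{equation}
If $a\lmin>-1$, then there is exactly one equilibrium, and $B<0$ unless every two linked positions take the same action.
\end{proposition}

So people on average see less provision than there is. The result covers the response $f(s)=\max\{1-as,0\}$ of \citet{bkd}, including equilibria with complete free-riders. In the rank-one model $\lmin\ge0$, so the condition holds however steep the response is. The restriction becomes visible only with other patterns of mixing.

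The role of the lowest eigenvalue is easiest to see when the response is linear and all actions are positive. Let $M=I+ag$, so that $Mx=1$. Averaging the equations $x_j+ad_jy_j=1$ over $i$'s friends gives $y_i+a\sum_jg_{ij}(d_j/d_i)y_j=1$. Multiplying by $m_iy_i$, summing, and using $d_j/d_i+d_i/d_j\ge2$ gives $\E[y\,(My)]\le\E[y]$. If $a\lmin\ge-1$, then
\[
0\le\E[h\,(Mh)]=\E[x]-2\E[y]+\E[y\,(My)]\le\E[x]-\E[y].
\]
For a nonlinear response, $x_i+as_i$ varies across agents. The general proof applies the eigenvalue condition to $h/\sqrt{x+as}$ in place of $h$.

\subsection{The Thresholds Are Sharp}

\begin{proposition}[Reversals Just beyond the Thresholds]\label{sharp}
For every $\varepsilon>0$, each of the following occurs on some connected ordinary network, for some $a$ and some $f$ with slope at most $a$.
\begin{enumerate}
\item[(i)] $f$ is nondecreasing, $a\lmax<1+\varepsilon$, and an equilibrium has $B<0$.
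\item[(ii)] $f$ is nonincreasing, $a\lmin>-1-\varepsilon$, and an equilibrium has $B>0$.
\end{enumerate}
\end{proposition}

In (i), two cliques settle on different norms and the smaller one has the higher norm. In (ii), the more popular side of a bipartite network provides the public good for the other side.

\section{Endogenous Interactions}

On a fixed network some restriction on tastes is unavoidable, since suitable tastes make any profile an equilibrium. When people choose how much to socialize, this restriction can be dropped. The degree choices alone can sign the bias.

Let $\pi_{ij}=g_{ij}/d_i$ be the fraction of $i$'s friends who are in position $j$. An agent takes these fractions and others' actions as given. She chooses an action $x$ from a set $X\subset(0,\infty)$ and a real degree $d\ge0$ to maximize
\begin{equation}\label{payoff}
b_i(x)+d\sum_j\pi_{ij}\,v(x,x_j)-\frac{k\,d^{\rho}}{\rho},\qquad k>0,\quad \rho>1 .
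\end{equation}
The private payoff $b_i$ is arbitrary and may differ across positions. The benefit of a link, $v(x,x')=v(x',x)>0$, is the same at both ends. An \emph{endogenous equilibrium} is a society and a profile in which each $(x_i,d_i)$ solves (\ref{payoff}).

The fractions $\pi_{ij}$ are restricted only by (\ref{mutual}), so any homophily or heterophily is allowed.\footnote{As in \citet{currarini}, agents choose how much to meet, and meetings across groups must balance. This is compatible with any actions and any positive symmetric matrix $\alpha$ of affinities. For $z$ in the simplex, let $D_i(z)>0$ be the optimal degree when $\pi_{ij}=\alpha_{ij}z_j/(\alpha z)_i$. Brouwer's theorem gives a $z$ proportional to $mD(z)/(\alpha z)$. After $z$ is rescaled, $g_{ij}=z_i\alpha_{ij}z_j/m_i$ defines a society in which all degrees are optimal.} Jackson's specification has $v$ proportional to $xx'$, $\rho=2$, and the same fractions for everyone. His degrees are integers. Here they are continuous, like the socializing efforts of \citet{cabrales}, and the proof uses this.

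Say that $v$ has \emph{elasticity at most} $\eta>0$ if, for every $x$, $v(x,x')$ is nondecreasing in $x'$ and $v(x,x')/(x')^{\eta}$ is nonincreasing in $x'$.

\begin{proposition}[Overestimation with Arbitrary Tastes and Sorting]\label{endog}
\mbox{}
\begin{enumerate}
\item[(i)] Let $v$ have elasticity at most $\eta\le\min\{1,\rho-1\}$. Then $B\ge0$ in every endogenous equilibrium, and $B>0$ if and only if some link joins unequal degrees.
\item[(ii)] Let $\eta>\min\{1,\rho-1\}$ and $v(x,x')=(xx')^\eta$. Then there is an endogenous equilibrium with three positions and $B<0$, for some compact interval $X$ and payoffs $b_i(x)=\theta_ix-cx^2/2$ with $\theta_i,c>0$.
\end{enumerate}
\end{proposition}

For the product benefit $xx'$, a nonnegative bias is therefore guaranteed exactly when $\rho\ge2$. The quadratic cost, which Jackson adopts to obtain closed forms, lies on the boundary.

The argument does not rely on keener agents choosing higher degrees. With sorting they may not, since a keen agent whose acquaintances are inactive has little reason to socialize. It relies on variety within each circle of friends. If each agent's friends all behaved alike, then linked agents would value links equally and choose equal degrees, and the bias would be zero. The proof shows that variety can only raise the bias from this benchmark.

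Part (i) does not require complementarity. With $\rho\ge2$ it applies to $v=\max\{x,x'\}$ and to $v=\sqrt{x+x'}$, under which two friends' contributions are substitutes.

\section{General Games with Complementarities}

I return to fixed networks and ask which games give a nonnegative bias on all of them, with no eigenvalue condition. Degree may now enter the response in any monotone way. Fix a set $D\subset(0,\infty)$ of possible degrees, an interval $X\subset\mathbb R_+$, and a response $F:D\times X\to X$ that is nondecreasing in both arguments. An equilibrium satisfies $x_i=F(d_i,y_i)$ for all $i$. The function $F$ need not be continuous.

A \emph{reversal} consists of degrees $d<d'$ and averages $y>y'$ such that
\[
F(d,y)>y\qquad\text{and}\qquad F(d',y')<y'.
\]
The less popular agent outdoes a high local norm while the more popular one falls short of a low one. Cat and Dan form a reversal in Section \ref{example}.

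\begin{proposition}[A Characterization]\label{general}
The following are equivalent.
\begin{enumerate}
\item[(a)] $F$ has no reversal.
\item[(b)] In every equilibrium of every society with degrees in $D$, and for every $t>0$,
\[
\sum_{i:\,d_i>t}\ \sum_{j:\,d_j\le t}m_ig_{ij}(x_i-x_j)\ \ge\ 0 .
\]
\item[(c)] In every equilibrium of every society with degrees in $D$, $B\ge0$.
\end{enumerate}
\end{proposition}

Statement (b) replaces the ordering of actions by degree in \citet{galeotti} and \citet{jackson}. Divide the population at any level of popularity and consider the friendships that cross the divide. On average over those friendships, the more popular friend does at least as much as the other.

Condition (a) is easy to check. A reversal implies $F(d,y')<y'$ and $F(d,y)>y$, so that $F(d,\cdot)$ passes the diagonal from below. There is thus no reversal if, for each $d$, either $F(d,y)-y$ or $F(d,y)/y$ is nonincreasing in $y$. This covers $F(d,y)=f(dy)$ for every nonnegative, nondecreasing and concave $f$. It also covers the biased equilibrium of \citet{charness}, in which $F(d,y)$ is the midpoint of $y$ and a target that increases with degree.

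Proposition \ref{comp} is not a special case. For instance, take $f(s)=1+a\max\{s-s_0,0\}$ with $s_0$ large, and two stars whose hubs have degrees $1/a<d<d'<1/a^2$. There is a reversal at these degrees, although $a\lmax<1$.

The proof that (a) is necessary uses a society with two positions. When degrees are integers, this society can be realized as a random network in which agents know only their own degree. I do not claim that (a) is necessary within the smaller class of ordinary networks with complete information.

\section{Concluding Remarks}

\subsection{Summary}

The sign of the perception bias does not depend on actions being ordered by degree. With a common monotone response to friends' total action, the standard eigenvalue conditions determine it. With a common response that is nondecreasing in degree and friends' average, it is nonnegative in all societies exactly when there is no reversal. With chosen degrees, it is nonnegative for all tastes and sorting patterns under the elasticity bound of Proposition \ref{endog}.

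These results concern the average error, and individuals may err in either direction. They also use the mutuality of friendships throughout, and so do not apply to networks of followers.

\subsection{Empirical Questions and Policy Implications}

The inequalities in Proposition \ref{general}(b) can be checked with data on friendships and behavior alone, without eliciting beliefs or estimating a response function. Within the class of monotone responses to degree and friends' average, a violation means either that responses differ across positions or that the common response has a reversal.

The results also bear on campaigns that publicize the true norm. Under the conditions given here, the sponsor knows the direction of the average correction without a map of who is friends with whom. Section \ref{example} shows that threshold behavior calls for more care. There, students who took their friends as typical would on average learn that drinking is more common than they thought.

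\section*{Appendix}

\noindent\textbf{Proof of Lemma \ref{sum}:}
By (\ref{mutual}), exchanging $i$ and $j$ in half of the terms gives
\[
Q(z,z')=\sum_{i,j}m_ig_{ij}\,z_i(z_i'-z_j')=\E[dzz']-\E[z\,(gz')].
\]
Since $dx-gx=dh$, it follows that $Q(z,x)=\E[zdh]$. Now take $z=1$ and $z=1/d$.\eproof

In the next two proofs I set $a=1$. This is without loss of generality: replacing $g$ by $ag$ and $f(s)$ by $f(s/a)$ leaves $x$, $y$ and $B$ unchanged, and multiplies $d$, $s$ and the eigenvalues by $a$. Write $u_+=\max\{u,0\}$.

\medskip
\noindent\textbf{Proof of Proposition \ref{comp}:}
Fix an equilibrium. Since $f\ge f(0)>0$, all $x_i$ and $s_i$ are positive. Label the positions so that $s_1\le\dots\le s_n$, and let $e_i=s_i-x_i$. Because $f$ is nondecreasing with slope at most one, both $x_i$ and $e_i$ are nondecreasing in $i$. I construct vectors $T$ and $W$ that express $B$ as a sum of three nonnegative terms.

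\smallskip
\emph{Step 1: Construction.} Set $W_1=0$. Given $W_i\ge0$, define $T_i$ and $r_i\ge0$ as follows. If $e_i\le0$, let $T_i=e_i/s_i$ and $r_i=0$. If $e_i>0$, let
\begin{equation}\label{Tdef}
T_i=\max_{r\ge0}\ \Big\{2rW_i-r^2x_i+1-\big(1-r\sqrt{e_i}\big)_+^2\Big\},
\end{equation}
and let $r_i$ be a maximizer, which exists because $x_i>0$. For $i<n$, set
\[
W_{i+1}=W_i+r_i(x_{i+1}-x_i).
\]
Since $e$ is nondecreasing, $W_i=0$ whenever $e_i\le0$. When $e_i>0$, the choices $r=\sqrt{e_i}/s_i$ and $r=W_i/x_i$ in (\ref{Tdef}) give, respectively,
\begin{equation}\label{Tlower}
T_i\ge \frac{e_i}{s_i}\qquad\text{and}\qquad T_i\ge\frac{W_i^2}{x_i}.
\end{equation}

\emph{Step 2: An inequality for each link.} I claim that
\begin{equation}\label{Tstep}
T_{i+1}-T_i\ge r_i^2(x_{i+1}-x_i).
\end{equation}
If $e_{i+1}\le0$, then $r_i=0$ and $e_i/s_i\le e_{i+1}/s_i\le e_{i+1}/s_{i+1}$. If $e_i\le0<e_{i+1}$, then $r_i=0$ and $T_i\le0\le T_{i+1}$. If $e_i>0$, use $r=r_i$ in the maximum that defines $T_{i+1}$. The claim then follows from $e_{i+1}\ge e_i$ and
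\[
2r_iW_{i+1}-r_i^2x_{i+1}=2r_iW_i-r_i^2x_i+r_i^2(x_{i+1}-x_i).
\]
Let $\Delta_l=x_{l+1}-x_l\ge0$. For $i<j$, (\ref{Tstep}) and the Cauchy--Schwarz inequality give
\[
(T_j-T_i)(x_j-x_i)\ge\Big(\sum_{l=i}^{j-1}r_l^2\Delta_l\Big)\Big(\sum_{l=i}^{j-1}\Delta_l\Big)\ge\Big(\sum_{l=i}^{j-1}r_l\Delta_l\Big)^2=(W_j-W_i)^2 .
\]
Hence $Q(T,x)\ge Q(W,W)$.

\smallskip
\emph{Step 3: An inequality for each position.} Let $\tau_i=1-1/d_i<1$, so that $h_i=s_i\tau_i-e_i$. I claim that
\[
R_i:=(\tau_i-T_i)h_i+\tau_iW_i^2\ \ge\ 0 .
\]
Drop the subscript. If $e\le0$, then $W=0$ and $T=e/s$, so $R=h^2/s$. If $e>0$, there are three cases.

If $\tau<0$, then (\ref{Tlower}) and $s>x$ give
\[
(\tau-T)h=(T+|\tau|)(e+s|\tau|)\ge Ts|\tau|\ge W^2|\tau| .
\]

If $0\le\tau\le e/s$, then $h\le0$, and $\tau\le T$ by (\ref{Tlower}). Both terms of $R$ are nonnegative.

If $\tau>e/s$, then $\tau$ and $h$ are positive and $x=h/\tau+e(1-\tau)/\tau$. Take any $r\ge0$, and put $u=\min\{r\sqrt e,1\}$. Then
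\[
2rW-r^2x=\Big(2rW-r^2\frac h\tau\Big)-r^2e\,\frac{1-\tau}{\tau}\le\frac{\tau W^2}{h}-u^2\,\frac{1-\tau}{\tau},
\]
while $1-(1-r\sqrt e)_+^2=2u-u^2$. The expression in (\ref{Tdef}) is therefore at most
\[
\frac{\tau W^2}{h}+2u-\frac{u^2}{\tau}\ \le\ \frac{\tau W^2}{h}+\tau .
\]
Thus $T\le\tau+\tau W^2/h$, which is $R\ge0$.

\smallskip
\emph{Step 4: Summation.} We have $dR=(d-1)h-Tdh+(d-1)W^2$. Taking averages and applying Lemma \ref{sum} yields
\begin{equation}\label{decomp}
B=\E[dR]+\Big(Q(T,x)-Q(W,W)\Big)+\Big(\E[W^2]-\E[W(gW)]\Big).
\end{equation}
The three terms are nonnegative by Step 3, by Step 2, and by (\ref{rayleigh}) with $\lmax\le1$. So $B\ge0$.

\smallskip
\emph{Step 5: The case $\lmax<1$.} Since $g$ is nonnegative and self-adjoint, its operator norm for $\E[z^2]^{1/2}$ is $\lmax$. Thus $x\mapsto f(gx)$ is a contraction of $\mathbb R^n_+$, and there is exactly one equilibrium.

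Suppose that $B=0$. Then (\ref{decomp}) forces $W=0$ and $R=0$. With $W_i=0$, the expression in (\ref{Tdef}) equals $2r\sqrt{e_i}-r^2s_i$ for $r\le1/\sqrt{e_i}$ and decreases thereafter, so its maximum is $e_i/s_i$. Hence $T=e/s$ and $R=h^2/s$ in every position, and so $h=0$. Then $Q(x,x)=\E[xdh]=0$, which means that linked positions take the same action.\eproof

\noindent\textbf{Proof of Proposition \ref{subs}:}
Fix an equilibrium and let $\ell_i=x_i+s_i$. The function $f(s)+s$ is nondecreasing, so $\ell_i\ge f(0)>0$. Define
\[
W_i=\frac{h_i}{\sqrt{\ell_i}},\qquad T_i=\frac{s_i}{\ell_i}\Big(1+\frac1{d_i}\Big)^2 .
\]
Since $\ell_i-h_i=s_i+y_i=s_i(1+1/d_i)$,
\begin{equation}\label{root}
\sqrt{\ell_i}-W_i=\sqrt{s_iT_i}.
\end{equation}

\emph{Step 1: An identity.} In each position,
\[
1+d-dT=(1+d)\Big(1-\frac{s+y}{\ell}\Big)=(1+d)\frac h\ell .
\]
Multiplying by $h$ gives $h+dh-Tdh=(1+d)W^2$. Taking averages and applying Lemma \ref{sum} yields
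\begin{equation}\label{decomp2}
-B=\Big(Q(T,x)+Q(W,W)\Big)+\Big(\E[W^2]+\E[W(gW)]\Big).
\end{equation}
By (\ref{rayleigh}), the second term is at least $(1+\lmin)\E[W^2]$. To obtain (\ref{subsbound}), it remains to show that the first term is nonnegative.

\smallskip
\emph{Step 2: An inequality for each link.} I claim that for all $i$ and $j$,
\begin{equation}\label{link}
(T_i-T_j)(x_i-x_j)+(W_i-W_j)^2\ge0 .
\end{equation}
This is clear if $x_i=x_j$, so let $\Delta=x_i-x_j>0$. Then $s_i<s_j$, and hence $\ell_i\le\ell_j$. Also $\ell_i-x_j=s_i+\Delta>0$. We can therefore define
\[
\psi(t)=\frac{(t-W_j)^2}{t^2-x_j}\qquad\text{for }\sqrt{\ell_i}\le t\le\sqrt{\ell_j}.
\]
By (\ref{root}) and the Cauchy--Schwarz inequality,
\[
\big(\sqrt{\ell_i}-W_j\big)^2=\Big(\sqrt{s_iT_i}+(W_i-W_j)\Big)^2\le(s_i+\Delta)\Big(T_i+\frac{(W_i-W_j)^2}{\Delta}\Big).
\]
So $T_i+(W_i-W_j)^2/\Delta\ge\psi(\sqrt{\ell_i})$. By (\ref{root}) again, $\psi(\sqrt{\ell_j})=T_j$. Thus (\ref{link}) follows if $\psi$ is nonincreasing. Its derivative is
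\[
\psi'(t)=\frac{2\,(t-W_j)(tW_j-x_j)}{(t^2-x_j)^2}.
\]
If $W_j\le0$, then $tW_j\le x_j$. If $W_j>0$, then $tW_j\le\sqrt{\ell_j}\,W_j=x_j-y_j\le x_j$. In both cases $tW_j\le x_j<t^2$, so that $t>W_j$ and $\psi'(t)\le0$. This proves (\ref{link}), and with it (\ref{subsbound}).

\smallskip
\emph{Step 3: The case $\lmin>-1$.} An equilibrium exists by Brouwer's theorem on $[0,f(0)]^n$. If $\delta$ is the difference of two equilibria, then the assumptions on $f$ give $\delta_i(g\delta)_i\le-\delta_i^2$ for every $i$. So $(1+\lmin)\E[\delta^2]\le0$, and $\delta=0$. Finally, if $B=0$, then (\ref{subsbound}) gives $h=0$. Hence $Q(x,x)=\E[xdh]=0$, and linked positions take the same action.\eproof

\noindent\textbf{Proof of Proposition \ref{sharp}:}
(i) For $q\ge5$, join a clique of $q$ agents to a clique of $q+1$ agents by one link. Let $f$ equal $1$ on $[0,q+2]$, equal $2$ on $[2q-2,\infty)$, and be linear in between, so that $a=1/(q-4)$. Assign action $2$ to the smaller clique and $1$ to the larger. Then $s_i\ge2q-2$ in the smaller clique and $s_i\le q+2$ in the larger, so this is an equilibrium. Actions differ only across the joining link, and Lemma \ref{sum} gives
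\[
B=\frac1{2q+1}\Big(\frac1{q+1}-\frac1q\Big)<0 .
\]
The largest degree is $q+1$, so $a\lmax\le(q+1)/(q-4)$, which tends to $1$.

(ii) Take the complete bipartite network with sides of sizes $q$ and $q+1$. Let $f(s)=(1-s/q)_+$, so that $a=1/q$. It is an equilibrium for the smaller side to play $1$ and the larger side to play $0$. Then $\E[y]=(q+1)/(2q+1)$ exceeds $\E[x]=q/(2q+1)$. Here $a\lmin=-\sqrt{(q+1)/q}$, which tends to $-1$.\eproof

\noindent\textbf{Proof of Proposition \ref{endog}:}
Let $\gamma=1/(\rho-1)$ and $v_{ij}=v(x_i,x_j)$. Let $\E_i$ denote the average over $j$ with weights $\pi_{ij}$. The first-order condition for the degree is
\begin{equation}\label{foc}
d_i=\big(\E_i[v_{ij}]/k\big)^{\gamma}.
\end{equation}

(i) Let $\beta=\max\{1,\gamma\}$, so that $\eta\beta\le1$. Fix $i$. Both $v_{ij}^{\beta}$ and
\[
x_jv_{ij}^{-\beta}=x_j^{1-\eta\beta}\big(x_j^{\eta}/v_{ij}\big)^{\beta}
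\]
are nondecreasing functions of $x_j$, so their covariance is nonnegative. Together with Jensen's inequality, this gives
\[
y_i=\E_i[x_j]\ge\E_i\big[x_jv_{ij}^{-\beta}\big]\,\E_i\big[v_{ij}^{\beta}\big]\ge\E_i\big[x_jv_{ij}^{-\beta}\big]\,\E_i[v_{ij}]^{\beta}.
\]
Now apply Jensen's inequality to the concave function $t^{\gamma/\beta}$, with the probability weights $\pi_{ij}x_j/y_i$:
\begin{equation}\label{j1}
\frac{\E_i\big[x_jv_{ij}^{-\gamma}\big]}{y_i}\le\left(\frac{\E_i\big[x_jv_{ij}^{-\beta}\big]}{y_i}\right)^{\gamma/\beta}\le\E_i[v_{ij}]^{-\gamma}.
\end{equation}
Since $t^{-\gamma}$ is strictly convex, we also have
\begin{equation}\label{j2}
\E_i\big[v_{ij}^{-\gamma}\big]\ge\E_i[v_{ij}]^{-\gamma},
\end{equation}
with equality only if $v_{ij}$ is the same for all $j$ linked to $i$. Combining (\ref{foc}), (\ref{j1}) and (\ref{j2}),
\[
\frac{y_i-x_i}{d_i}=k^\gamma(y_i-x_i)\,\E_i[v_{ij}]^{-\gamma}\ge k^\gamma\,\E_i\big[(x_j-x_i)v_{ij}^{-\gamma}\big].
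\]
Multiply by $m_id_i$ and sum over $i$:
\[
B\ \ge\ k^\gamma\sum_{i,j}m_ig_{ij}(x_j-x_i)v_{ij}^{-\gamma}\ =\ 0 .
\]
The sum vanishes because its terms change sign when $i$ and $j$ are exchanged.

If $B=0$, then (\ref{j2}) is an equality for every $i$, because $x_i>0$. For linked $i$ and $j$, (\ref{foc}) then gives $d_i=(v_{ij}/k)^\gamma=d_j$. Conversely, if all links join equal degrees, then $B=0$ by Lemma \ref{sum}.

\smallskip
(ii) First I find a positive random variable $Z$ with two values such that
\begin{equation}\label{Z}
\frac{\mathbb E[Z]}{\mathbb E[Z^\eta]^\gamma}<\mathbb E\big[Z^{1-\eta\gamma}\big].
\end{equation}
If $\eta>\rho-1$, then $\eta\gamma>1$. Let $Z$ equal $1$ or $\delta$ with equal probability. As $\delta\to0$, the left side stays bounded and the right side diverges. If $\eta>1$, let $Z$ equal $A$ with probability $A^{-\eta}$ and $1$ otherwise. As $A\to\infty$, the left side tends to $2^{-\gamma}$ and the right side is at least $1-A^{-\eta}$. In either case (\ref{Z}) can be met.

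Let $Z$ take the values $x_1,x_2$ with probabilities $p_1,p_2$, and let $x_0=\varepsilon>0$. Use positions $0,1,2$, with $\pi_{0j}=p_j$ and $\pi_{j0}=1$ for $j=1,2$. Define the degrees by (\ref{foc}). Set $m_0=\mu/d_0$ and $m_j=\mu p_j/d_j$, where $\mu$ makes the shares sum to one. Then (\ref{mutual}) holds, and
\[
B=\mu\,k^\gamma\varepsilon^{-\eta\gamma}\left(\frac{\mathbb E[Z]-\varepsilon}{\mathbb E[Z^\eta]^\gamma}-\mathbb E\big[(Z-\varepsilon)Z^{-\eta\gamma}\big]\right).
\]
By (\ref{Z}), this is negative for small $\varepsilon$. Fix such an $\varepsilon$.

It remains to make the actions optimal. Let $X\subset(0,\infty)$ be a compact interval that contains $x_0,x_1,x_2$. Maximizing the last two terms of (\ref{payoff}) over $d$ gives a function $V_i(x)$ that is a constant times $x^{\eta(1+\gamma)}$. Choose $c>0$ so large that $c>\max_XV_i''$ and $\theta_i:=cx_i-V_i'(x_i)>0$ for each $i$. Then $\theta_ix-cx^2/2+V_i(x)$ is strictly concave on $X$ and stationary at $x_i$. So $(x_i,d_i)$ solves (\ref{payoff}).\eproof

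\noindent\textbf{Proof of Proposition \ref{general}:}
\emph{(a) implies (b).} Let $H=\{i:d_i>t\}$. By Lemma \ref{sum}, the sum in (b) is
\[
Q(1_H,x)=\sum_{i\in H}m_id_ih_i .
\]
If $h\ge0$ on $H$, there is nothing to prove. Otherwise, let $j$ have the lowest action among the positions in $H$ with negative $h$. Define
\[
S=\{i:x_i>x_j\}\cup\{i\in H:x_i=x_j\}.
\]
Every action in $S$ is at least as large as every action outside $S$, so $Q(1_S,x)\ge0$.

If $i\in H\setminus S$, then $x_i<x_j$, and so $h_i\ge0$ by the choice of $j$. If $i\in S\setminus H$, then $d_i<d_j$ and $x_i>x_j$. Monotonicity of $F$ then implies $y_i>y_j$. Since $h_j<0$ and there is no reversal, $h_i\le0$. Therefore
\[
Q(1_H,x)=Q(1_S,x)+\sum_{i\in H\setminus S}m_id_ih_i-\sum_{i\in S\setminus H}m_id_ih_i\ \ge\ 0 .
\]

\emph{(b) implies (c).} We have $1/d_i=\int_0^\infty1_{\{d_i\le t\}}\,t^{-2}\,\mathrm dt$. By Lemma \ref{sum},
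\[
B=-Q(1/d,x)=\int_0^\infty Q\big(1_{\{d>t\}},x\big)\,t^{-2}\,\mathrm dt\ \ge\ 0 .
\]

\emph{(c) implies (a).} Suppose that $d<d'$ and $y>y'$ form a reversal. Let $x_1=F(d,y)$ and $x_2=F(d',y')$, so that $x_1>y>y'>x_2$. Define
\[
g_{12}=d\,\frac{x_1-y}{x_1-x_2},\qquad g_{21}=d'\,\frac{y'-x_2}{x_1-x_2},\qquad g_{11}=d-g_{12},\qquad g_{22}=d'-g_{21}.
\]
All four entries are positive. Choose shares with $m_1g_{12}=m_2g_{21}$. The two positions have degrees $d$ and $d'$ and friends' averages $y$ and $y'$, so $(x_1,x_2)$ is an equilibrium. By Lemma \ref{sum},
\[
B=m_1g_{12}(x_1-x_2)\Big(\frac1{d'}-\frac1d\Big)<0 ,
\]
which contradicts (c).

When $d$ and $d'$ are integers, this society arises from a random network as follows. Take three networks on a common number of agents, formed from disjoint copies of the clique $K_{d+1}$, of the complete bipartite graph $K_{d,d'}$, and of the clique $K_{d'+1}$, respectively. Draw one of them, label its agents at random, and tell each agent only her degree. Each network supplies exactly one of the three kinds of link. The probabilities of the three networks can therefore be chosen to reproduce the ratios $m_1g_{11}:m_1g_{12}:m_2g_{22}$, and these ratios together with the degrees determine $m$ and $g$.\eproof

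\end{document}
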